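\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\G{\mathcal{G}}
\newcommand\Prox{{\rm Prox}}

\title{The Exact Complexity of Global Minimization with a Quasar-Convex Regularizer: One Proximal Step or Exponentially Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how accurately the sum of a smooth convex function and a strongly quasar-convex regularizer can be globally minimized through the proximity operator of the regularizer. Let $Q$ be the composite condition number, and measure the objective gap relative to the largest decrease compatible with the gradient at the center of the regularizer. One proximal-gradient step from an explicit point has relative gap at most $(\sqrt Q-1)/(\sqrt Q+1)$. For every smaller gap $\varepsilon$, the optimal number of proximal calls in dimension $n$ is $\bigl((1-\varepsilon)\sqrt{Q-1}/(2\sqrt\varepsilon)\bigr)^n$, up to a factor polynomial in $n$. Guaranteeing such a gap is also NP-hard, even when proximal points are available in closed form. More generally, we find the best attainable decrease as an explicit function of the optimal decrease, the quasar-convexity parameter and the exponential rate of the budget. For power-regularized least squares with a design of full column rank, we obtain global objective bounds after one thresholding operation.

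\medskip
\noindent{\small \emph{Keywords}: Global optimization; Proximal gradient algorithms; Quasar-convexity; Oracle complexity; Hardness of approximation}

\medskip
\noindent{\bf Mathematics Subject Classification:} 90C26; 90C60; 68Q17.
\end{abstract}

\section{Introduction}

A smooth convex function $g$ can be minimized by gradient steps, and a strongly quasar-convex function $h$ can be minimized by proximal steps. Their sum $f=g+h$ is harder. Quasar-convexity controls $h$ only along segments ending at its center, and adding $g$ moves the minimizer away from that center. We ask how close to $\min f$ any algorithm can get, and at what cost.

Most convergence results for quasar-convex problems assume that the center minimizes the whole objective. This is the case for first-order methods \cite{HSS,MR}, proximal-point methods \cite{ABKLY,BLL} and the composite scheme in \cite[Section~3.3]{HADR}. Brito, Lara and Yuan \cite{BLY} drop this assumption. They multiply the gradient step by the quasar-convexity parameter $\kappa$ and show that the iterates approach an explicit ball around each global minimizer of $f$. Their estimates give exact minimization when $g$ and $h$ have a common minimizer. They do not indicate whether the error in the other cases is due to the method or to the problem class.

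Global objective guarantees are known for particular nonconvex constraints. Iterative thresholding competes with the best point of a smaller sparsity level, and Liu and Barber \cite{LB} identify the optimal thresholding operators for this purpose. In subset selection, keeping the variables most correlated with the response achieves at least a fraction of the optimal decrease equal to the inverse restricted condition number \cite{DK}; see \cite{EKDN} for general losses. On the negative side, exact $\ell_p$-regularized least squares is strongly NP-hard \cite{CGWY}, and general smooth global optimization has exponential oracle complexity \cite{NY}. To our knowledge, no matching upper and lower bounds were available for the class of \cite{BLY}.

Let $g$ be $\mu$-strongly convex and $L$-smooth, let $h$ be $(\kappa,\gamma)$-strongly quasar-convex with center $\overline x$, and put
\[
 m=\frac{\kappa\gamma}{2-\kappa},\qquad Q=\frac{L+m}{\mu+m},\qquad
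 \Delta=\frac{\|\nabla g(\overline x)\|^2}{2(\mu+m)}.
\]
The number $\Delta$ is the largest value of $f(\overline x)-\min f$ compatible with these data, and it vanishes exactly when $\overline x$ is a common minimizer. Consider the single step
\[
 y=\overline x-\frac{\nabla g(\overline x)}{(\mu+m)(1+\sqrt Q)},\qquad
 y^+\in\Prox_{h/L}\bigl(y-L^{-1}\nabla g(y)\bigr).
\]

The first main result is that
\[
 f(y^+)-\min f\leq\frac{\sqrt Q-1}{\sqrt Q+1}\,\Delta,
\]
and that this constant is the exact threshold of tractability. Guaranteeing a gap $\varepsilon\Delta$ with any smaller constant $\varepsilon$ is NP-hard (Theorem~\ref{thm:np}). Up to a factor polynomial in $n$, the number of proximal calls that is necessary and sufficient for this gap is
\[
 \left(\frac{(1-\varepsilon)\sqrt{Q-1}}{2\sqrt\varepsilon}\right)^{n}
\]
(Theorem~\ref{thm:main}). For $Q=4$, for instance, one call guarantees the gap $\Delta/3$, while the gap $\Delta/4$ costs about $1.299^n$ calls. The lower bound allows randomization, complete knowledge of $g$, and exact global proximal calls with arbitrary step sizes.

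The second main result gives the whole approximation curve, in the sense used for Max-Cut in \cite{OW}. If the optimal decrease from the center is at least $\omega\Delta$, then the best decrease that $\Lambda^n$ calls can guarantee tends to $\Phi_q(\omega)\Delta$ as $n\to\infty$. Here $q=1+(Q-1)/\Lambda^2$, and $\Phi_q$ is given in \eqref{eq:curve}. Thus an exponential budget acts exactly as a reduction of the condition number. For $\kappa=1$, an efficient method always obtains a fixed fraction of the optimal decrease. For $\kappa<1$, there is an explicit positive level of $\omega$ below which no efficient method can guarantee any improvement on the center.

The proofs use several known tools: the model inequality for a proximal-gradient step \cite{Nes}, Rogers' covering theorem \cite{Rog}, the device of hiding a random direction from an oracle (see \cite{WS} for proximal oracles), and a hardness result of Bri\"et, Regev and Saket \cite{BRS} based on \cite{GRSW}. The new ingredients are a radial comparison inequality and a family of regularizers that shows its optimality against all algorithms.

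Section~\ref{sec:02} collects the definitions and the quoted results. Section~\ref{sec:03} contains the algorithm, its guarantees and the matching lower bounds. Section~\ref{sec:04} treats power-regularized least squares, and Section~\ref{sec:05} concludes.

\section{Preliminaries and Basic Definitions}\label{sec:02}

We work in $\R^n$ with the Euclidean norm $\|\cdot\|$ and write $\overline{\mathbb B}(x,R)$ for a closed ball. The orthogonal projection of $x$ onto a subspace $W$ is $x_W$. If $h$ is proper, lower semicontinuous (lsc) and bounded below, then for $\beta>0$ the set
\[
 \Prox_{\beta h}(y)=\operatorname*{argmin}_{x\in\R^n}\Bigl\{h(x)+\frac1{2\beta}\|x-y\|^2\Bigr\}
\]
is nonempty.

\begin{definition}[\cite{BLL,BLY,HSS}]\label{def:quasar}
Let $\kappa\in\,]0,1]$ and $\gamma\geq0$. A proper function $h$ is $(\kappa,\gamma)$-strongly quasar-convex with center $\overline x\in\operatorname{argmin}h$ if
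\[
 h(\lambda\overline x+(1-\lambda)x)\leq\kappa\lambda h(\overline x)+(1-\kappa\lambda)h(x)
 -\lambda\Bigl(1-\frac\lambda{2-\kappa}\Bigr)\frac{\kappa\gamma}2\|x-\overline x\|^2
\]
for all $\lambda\in[0,1]$ and $x\in\operatorname{dom}h$.
\end{definition}

Let $\mathcal R_\kappa$ be the class of lsc functions $r:\R^n\to[0,+\infty]$ such that
\[
 r(0)=0,\qquad r(tx)\leq t^\kappa r(x)\quad\text{for all }t\in\,]0,1],\ x\in\R^n.
\]
This class is closed under sums, positive multiples and finite minima. It contains every nonnegative lsc convex function vanishing at zero. The next lemma is an integrated form of Definition~\ref{def:quasar}; its nonnegativity assertion is the known quadratic growth property \cite[Corollary~1]{HSS}.

\begin{lemma}\label{lem:radial}
Let $h$ be proper and lsc with $h(0)=0$, and put $m=\kappa\gamma/(2-\kappa)$. Then $h$ is $(\kappa,\gamma)$-strongly quasar-convex with center $0$ if and only if $r:=h-\frac m2\|\cdot\|^2\in\mathcal R_\kappa$.
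\end{lemma}

\begin{proof}
The function $\frac m2\|\cdot\|^2$ satisfies the defining inequality with equality. Hence that inequality is equivalent to
\begin{equation}\label{eq:r}
 r((1-\lambda)x)\leq(1-\kappa\lambda)r(x),\qquad \lambda\in[0,1],\ x\in\operatorname{dom}h.
\end{equation}
If $r\in\mathcal R_\kappa$, then $0$ minimizes $h$, and \eqref{eq:r} follows from $(1-\lambda)^\kappa\leq1-\kappa\lambda$.

Conversely, apply \eqref{eq:r} $j$ times with $1-\lambda=t^{1/j}$ and let $j\to\infty$. This gives $r(tx)\leq t^\kappa r(x)$. Therefore $0\leq h(tx)\leq\frac m2t^2\|x\|^2+t^\kappa r(x)$. Dividing by $t^\kappa$ and letting $t\downarrow0$ yields $r(x)\geq0$.
\end{proof}

\begin{lemma}[Coverings and caps]\label{lem:geometry}
Let $\Lambda>1$.
\begin{enumerate}
\item[$(a)$] {\rm(Rogers \cite{Rog})} There is an absolute constant $c_0$ such that, for $n\geq9$, every ball of radius $R$ in $\R^n$ is covered by at most $c_0n^{5/2}\Lambda^n$ closed balls of radius $R/\Lambda$.
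\item[$(b)$] If $w$ is uniform on the unit sphere of $\R^d$, $d\geq2$, then for every $v\in\R^d$,
\[
 \mathbb P\bigl(\langle v,w\rangle>\sqrt{1-\Lambda^{-2}}\,\|v\|\bigr)\leq\tfrac12\Lambda^{1-d}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of $(b)$]
Assume $v\neq0$. The cap is a graph over the ball of radius $1/\Lambda$ in $v^\perp$, so its area is
\[
 \int_{\|z\|<1/\Lambda}\frac{dz}{\sqrt{1-\|z\|^2}}\leq\Lambda^{1-d}\int_{\|z\|<1}\frac{dz}{\sqrt{1-\|z\|^2}}.
\]
The last integral is the area of a hemisphere.
\end{proof}

\begin{lemma}[Bri\"et--Regev--Saket \cite{BRS}]\label{lem:brs}
For every $\zeta\in\,]0,1[$ there is an integer $d$ for which the following problem is NP-hard. Given $M$ and a subspace $W\subset(\R^d)^M$, described by linear equations with integer coefficients, distinguish between two cases:
\begin{enumerate}
\item[{\rm(Y)}] $W$ contains a vector whose $M$ blocks are all standard basis vectors;
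\item[{\rm(N)}] every $(z_1,\dots,z_M)\in W$ satisfies
$\frac1M\sum_i\|z_i\|_\infty\leq\zeta\bigl(\frac1M\sum_i\|z_i\|^2\bigr)^{1/2}$.
\end{enumerate}
\end{lemma}

This is Theorem~2.1 together with Lemmas~3.2 and~3.3 of \cite{BRS} (arXiv numbering), over the real field, when the test map is the identity from $\ell_2^d$ to $\ell_\infty^d$. Since $\|z\|_\infty\leq\|z\|_4\leq\|z\|_2$, this map satisfies the hypotheses of \cite[Theorem~3.1]{BRS} with completeness constant $1$ and any positive soundness constant.

\section{The One-Step Proximal-Gradient Algorithm}\label{sec:03}

Fix parameters $0\leq\mu<L$, $0<\kappa\leq1$ and $\gamma\geq0$ with $\mu+\gamma>0$. An \emph{instance} is a pair $(g,h)$ satisfying the following hypotheses, called (H):
\begin{enumerate}
\item[(H1)] $g:\R^n\to\R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\item[(H2)] $h$ is proper, lsc and $(\kappa,\gamma)$-strongly quasar-convex with center $0$, and $h(0)=0$.
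\end{enumerate}
For $\gamma>0$, this is the class of \cite{BLY} after a translation. We omit the case $\mu=L$, in which one proximal call minimizes $f=g+h$ exactly. Write $f^*=\inf f$ and
\[
 m=\frac{\kappa\gamma}{2-\kappa},\quad \sigma=\mu+m,\quad Q=\frac{L+m}\sigma,\quad
 a=-\frac{\nabla g(0)}\sigma,\quad \Delta=\frac\sigma2\|a\|^2.
\]
If $a=0$, then $0$ minimizes $f$, so we assume $a\neq0$. The \emph{gain} of a point and the optimal gain are
\[
 \G(x)=\frac{f(0)-f(x)}\Delta,\qquad \G^*=\frac{f(0)-f^*}\Delta.
\]
The function $g-g(0)-\langle\nabla g(0),\cdot\rangle-\frac\mu2\|\cdot\|^2$ is convex, nonnegative and zero at the origin. Together with Lemma~\ref{lem:radial}, this gives
\begin{equation}\label{eq:decomposition}
 \G(x)=\frac{2\langle a,x\rangle-\|x\|^2}{\|a\|^2}-\psi(x),\qquad\psi\in\mathcal R_\kappa.
\end{equation}
For $\kappa=1$, the fact that the radial inequality survives the addition of a convex function was noted in \cite[Lemma~1]{HADR}. By \eqref{eq:decomposition}, every point with nonnegative gain lies in $\overline{\mathbb B}(a,\|a\|)$. Hence $f$ attains its minimum in this ball, and $0\leq\G^*\leq1$.

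\begin{algorithm}[H]
\caption{One-Step Proximal-Gradient Algorithm}\label{alg}
\begin{description}
\item[Step 0.] Compute $a$ and choose a finite set $Y\subset\R^n$ of starting points.
\item[Step 1.] For each $y\in Y$, compute any $y^+\in\Prox_{h/L}\bigl(y-L^{-1}\nabla g(y)\bigr)$.
\item[Step 2.] Return a point $\widehat x$ of $\{0\}\cup\{y^+:y\in Y\}$ with the least value of $f$.
\end{description}
\end{algorithm}

For $q>1$, put $t_q=q^{-1/(2-\kappa)}\in[1/q,q^{-1/2}]$. For $t\in[t_q,1]$, define
\[
 y_{q,t}=\frac{qt-1}{q-1}\,a\in[0,a],\qquad
 \ell_{q,t}(\omega)=qt^2\omega-\frac{(qt-1)^2}{q-1}.
\]
All upper bounds in this section come from the next theorem. It compares the proximal point with a contracted copy $tx$ of an arbitrary point $x$.

\begin{theorem}[Radial comparison]\label{thm:comparison}
Assume {\rm(H)}. For all $y\in\R^n$ and $z\in\operatorname{dom}h$,
\begin{equation}\label{eq:model}
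 \G(y^+)\geq\G(z)-(Q-1)\frac{\|z-y\|^2}{\|a\|^2}.
\end{equation}
For all $q>1$, $t\in[t_q,1]$ and $x\in\operatorname{dom}h$,
\begin{equation}\label{eq:comparison}
 \G(tx)-(q-1)\frac{\|tx-y_{q,t}\|^2}{\|a\|^2}\geq\ell_{q,t}(\G(x)).
\end{equation}
In particular,
\begin{equation}\label{eq:onestep}
 \G(y_{Q,t}^+)\geq\ell_{Q,t}(\G^*)\qquad\text{for every }t\in[t_Q,1].
\end{equation}
\end{theorem}

\begin{proof}
The point $y^+$ minimizes $U=g(y)+\langle\nabla g(y),\cdot-y\rangle+\frac L2\|\cdot-y\|^2+h$. By (H1),
\[
 f(y^+)\leq U(y^+)\leq U(z)\leq f(z)+\frac{L-\mu}2\|z-y\|^2.
\]
Since $L-\mu=\sigma(Q-1)$, this standard estimate is \eqref{eq:model}.

Expanding the square gives the identity
\[
 2t\langle a,x\rangle-t^2\|x\|^2-(q-1)\|tx-y_{q,t}\|^2
 =qt^2\bigl(2\langle a,x\rangle-\|x\|^2\bigr)-\frac{(qt-1)^2}{q-1}\|a\|^2.
\]
The condition $t\geq t_q$ means $t^\kappa\leq qt^2$, so $\psi(tx)\leq qt^2\psi(x)$. These two facts and \eqref{eq:decomposition} prove \eqref{eq:comparison}. For \eqref{eq:onestep}, take $q=Q$, a global minimizer $x$, and $z=tx$.
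\end{proof}

\subsection{Global Objective Estimates}

We now optimize over $t$. For $q>1$ and $\omega\in[0,1]$, set
\[
 \Phi_q(\omega)=\max\Bigl\{0,\ \max_{t_q\leq t\leq1}\ell_{q,t}(\omega)\Bigr\},\qquad
 \vartheta(q)=\frac{\sqrt q-1}{\sqrt q+1}.
\]
The function $\Phi$ is continuous in $(q,\omega)$ and nondecreasing in $\omega$. The map $t\mapsto\ell_{q,t}(\omega)$ is a concave quadratic. Its vertex is $t=1/(q-(q-1)\omega)\leq1$, where its value is $t\omega$. Consequently,
\begin{equation}\label{eq:curve}
 \Phi_q(\omega)=
 \begin{cases}
 0,&0\leq\omega\leq\omega_0,\\[2pt]
 qt_q^2\,(\omega-\omega_0),&\omega_0\leq\omega\leq\omega_1,\\[2pt]
 \dfrac{\omega}{q-(q-1)\omega},&\omega_1\leq\omega\leq1,
 \end{cases}
\end{equation}
where
\[
 \omega_1=\frac{q-1/t_q}{q-1},\qquad
 \omega_0=\frac{q-1}q\,\omega_1^2=\frac q{q-1}\Bigl(1-q^{-\frac{1-\kappa}{2-\kappa}}\Bigr)^2.
\]
Both breakpoints are zero when $\kappa=1$. The value $t=q^{-1/2}$ is always admissible, gives $\ell_{q,t}(\omega)=\omega-\vartheta(q)$, and is the vertex when $\omega=\sqrt q/(1+\sqrt q)$. Thus
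\begin{equation}\label{eq:maxgap}
 \omega-\Phi_q(\omega)\leq\vartheta(q),\quad\text{with equality at }\ \omega=\frac{\sqrt q}{1+\sqrt q}\geq\omega_1.
\end{equation}
For $\Lambda\geq1$, we write
\[
 q_\Lambda=1+\frac{Q-1}{\Lambda^2}.
\]

\begin{theorem}[Upper bounds]\label{thm:upper}
Assume {\rm(H)}, and let $\widehat x$ be the output of Algorithm~\ref{alg}.
\begin{enumerate}
\item[$(a)$] If $Y=\{a/(1+\sqrt Q)\}$, then $f(\widehat x)-f^*\leq\vartheta(Q)\Delta$.
\item[$(b)$] For each $\omega\in[0,1]$, one starting point suffices to ensure $\G(\widehat x)\geq\Phi_Q(\omega)$ whenever $\G^*\geq\omega$. Without knowledge of $\omega$, for each integer $J\geq1$, a set of $J+1$ starting points ensures
\[
 \G(\widehat x)\geq\Phi_Q(\G^*)-\frac{Q-1}{4J^2}.
\]
\item[$(c)$] Let $n\geq9$, $\Lambda>1$, $q=q_\Lambda$ and $t\in[t_q,1]$. For each integer $J\geq1$, there is a set $Y$ with $|Y|\leq c_0Jn^{5/2}\Lambda^n$ for which
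\[
 \G(\widehat x)\geq\ell_{q,t}(\G^*)-\frac{4(q-1)}J.
\]
\end{enumerate}
In every case, $Y$ depends on the instance only through $a$.
\end{theorem}

\begin{proof}
$(a)$ Apply \eqref{eq:onestep} with $t=Q^{-1/2}$.

$(b)$ For the first claim, use $y_{Q,t}$ with $t$ maximizing $\ell_{Q,t}(\omega)$, and recall that $\G(\widehat x)\geq0$. For the second, use $J+1$ equally spaced values of $t$ in $[t_Q,1]$, including both endpoints. If $t\mapsto\ell_{Q,t}(\G^*)$ is maximal at an endpoint, nothing is lost. Otherwise, some grid point is within $(Q-1)/(2QJ)$ of the vertex. The leading coefficient has modulus at most $Q^2/(Q-1)$, so the loss is at most $(Q-1)/(4J^2)$.

$(c)$ Put $R_j=2\|a\|\sqrt{j/J}$ for $j=1,\dots,J$. Cover each ball $\overline{\mathbb B}(y_{q,t},R_j)$ by balls of radius $R_j/\Lambda$ as in Lemma~\ref{lem:geometry}$(a)$, and let $Y$ consist of all their centers.

Let $x^*$ minimize $f$ and put $z=tx^*$. Both $z$ and $y_{q,t}$ lie in $\overline{\mathbb B}(a,\|a\|)$, so there is a least $j\geq1$ with $\|z-y_{q,t}\|\leq R_j$. For some $y\in Y$ we then have
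\[
 (Q-1)\|z-y\|^2\leq(q-1)R_j^2\leq(q-1)\Bigl(\|z-y_{q,t}\|^2+\frac{4\|a\|^2}J\Bigr).
\]
Insert this into \eqref{eq:model} and apply \eqref{eq:comparison} with $x=x^*$.
\end{proof}

\begin{remark}
Further proximal-gradient steps of length $1/L$ do not increase $f$, by \eqref{eq:model} with $z=y$. Part $(a)$ is therefore also an initialization rule for the usual method.

If $\gamma>0$, the center need not be known in advance. Every $u\in\Prox_{\beta h}(y)$ is closer to the center than $y$ by a factor of at least $1+\beta m$; see \cite[Section~3.1]{BLY}. The right-hand side of \eqref{eq:model} is continuous in $y$, so one preliminary call gives the bound in $(a)$ up to an error that tends to zero as $\beta\to+\infty$.
\end{remark}

\subsection{Lower Bounds and Exact Complexity}

In the lower bounds, an algorithm knows the parameters, the center and the entire function $g$. A \emph{call} at $(y,\beta)\in\R^n\times\,]0,+\infty[$ returns $h(y)$, the whole set $\Prox_{\beta h}(y)$, and the values of $h$ on that set. Each query, as well as the output $\widehat x$, is an arbitrary measurable function of a random seed and the previous answers. Algorithm~\ref{alg} makes $|Y|$ calls.

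The hard instances are built from segments issuing from the center. All segments make the same angle with $a$, but $g$ has different curvatures in their transversal directions. The next lemma selects the endpoint of a segment and the value of the regularizer there.

\begin{lemma}[Extremal segment]\label{lem:segment}
For every $q>1$ and $\omega\in[0,1]$, there are $\xi,\eta,\tau\geq0$ with $\xi^2+\eta^2\leq1$ such that
\begin{align}
 2\xi-\xi^2-\eta^2-\tau&\geq\omega,\label{eq:hidden}\\
 \varphi(s):=2\xi s-(\xi^2+q\eta^2)s^2-\tau s^\kappa&\leq\Phi_q(\omega)\qquad\text{for all }s\in[0,1].\label{eq:visible}
\end{align}
If $\omega\geq\omega_1$, one can take $\tau=0$.
\end{lemma}

\begin{proof}
If $\omega\geq\omega_1$, take $\xi=\omega$, $\eta^2=\omega(1-\omega)$ and $\tau=0$. Then \eqref{eq:hidden} is an equality, and
\[
 \varphi(s)=\omega\bigl(2s-(q-(q-1)\omega)s^2\bigr)\leq\frac\omega{q-(q-1)\omega}.
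\]

Suppose $\omega<\omega_1$, which forces $\kappa<1$. A triple that works for $\omega_0$ also works for every smaller value, so we may assume $\omega\geq\omega_0$. Write $t=t_q$ and set
\[
 \xi=\omega_1,\qquad\tau=\frac{2(\omega_1-\omega)}{2-\kappa}>0,\qquad
 \eta^2=\omega_1(1-\omega_1)-\frac{\kappa\tau}2.
\]
We first check that the last quantity is nonnegative. The definitions give
\[
 \omega_1-\omega_0=\frac{\omega_1}{qt},\qquad1-\omega_1=\frac{1-t}{t(q-1)}.
\]
By Bernoulli's inequality, $1-1/q=1-t^{2-\kappa}\leq(2-\kappa)(1-t)$. Hence
\[
 \frac{\kappa\tau}2\leq\frac{\omega_1}{(2-\kappa)qt}\leq\omega_1(1-\omega_1).
\]
Moreover, $\xi^2+\eta^2\leq\omega_1\leq1$, and \eqref{eq:hidden} is again an equality.

Using $\xi^2+q\eta^2=\omega_1/t-q\kappa\tau/2$ and $t^\kappa=qt^2$, we find
\[
 \varphi'(t)=0,\qquad
 \varphi(t)=t\omega_1-qt^2(\omega_1-\omega)=qt^2(\omega-\omega_0)=\Phi_q(\omega)\geq0.
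\]
The derivative $\varphi'$ is strictly concave on $]0,+\infty[$ and tends to $-\infty$ at zero. Since $\varphi(t)\geq\varphi(0)=0$, it is positive somewhere in $]0,t[$. Thus $t$ is the larger of its two zeros, and $\varphi$ first decreases, then increases up to $t$, and then decreases. Its maximum is $\varphi(t)$, which proves \eqref{eq:visible}.
\end{proof}

Fix such a triple and a unit vector $e$. Let $W$ be a subspace of $e^\perp$, and let $P$ be the orthogonal projector onto $e^\perp\cap W^\perp$. For a nonempty compact set $X$ of unit vectors in $e^\perp$ and $K\in[2Q+2,+\infty]$, define
\begin{align}
 g_W(x)&=\frac\mu2\|x\|^2+\frac{L-\mu}2\|Px\|^2-\sigma\langle e,x\rangle,\label{eq:g}\\
 h_{X,\tau}(x)&=\frac m2\|x\|^2+\frac\sigma2\min_{s\in[0,1],\,u\in X}
 \bigl\{\tau s^\kappa+K\|x-s(\xi e+\eta u)\|\bigr\},\label{eq:h}
\end{align}
with the convention $(+\infty)\cdot0=0$.

\begin{lemma}\label{lem:instance}
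For every $\tau\geq0$, the pair $(g_W,h_{X,\tau})$ satisfies {\rm(H)} with $a=e$, and
\begin{equation}\label{eq:value}
 \G^*=\max_{s\in[0,1],\,u\in X}
 \Bigl\{2\xi s-\bigl(\xi^2+[1+(Q-1)\|Pu\|^2]\,\eta^2\bigr)s^2-\tau s^\kappa\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
The Hessian of $g_W$ has eigenvalues in $\{\mu,L\}$, and $\nabla g_W(0)=-\sigma e$. The minimum in \eqref{eq:h} is nonnegative, vanishes at zero, and is lsc by compactness. Replacing $(x,s)$ by $(tx,ts)$ shows that it belongs to $\mathcal R_\kappa$. Lemma~\ref{lem:radial} now gives (H2).

Put $\Gamma(x)=2\langle e,x\rangle-\|x\|^2-(Q-1)\|Px\|^2$. Since $\Delta=\sigma/2$,
\[
 \G(x)=\max_{s,u}\bigl\{\Gamma(x)-K\|x-s(\xi e+\eta u)\|-\tau s^\kappa\bigr\}.
\]
For $z=s(\xi e+\eta u)$, we have $\|z\|\leq1$, so $\|\nabla\Gamma(z)\|\leq2Q+2\leq K$. Concavity of $\Gamma$ gives $\max_x\{\Gamma(x)-K\|x-z\|\}=\Gamma(z)$. Evaluating $\Gamma(z)$ proves \eqref{eq:value}.
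\end{proof}

\begin{proposition}[Oracle lower bound]\label{prop:lower}
Let $n\geq4$, $\Lambda>1$, $q=q_\Lambda$, $\omega\in[0,1]$ and $\delta>0$. For every randomized algorithm making at most $N$ calls, there is an instance with $\G^*\geq\omega-\delta$ on which
\[
 \mathbb P\bigl(\G(\widehat x)>\Phi_q(\omega)\bigr)\leq\tfrac12(N+1)\Lambda^{3-n}.
\]
In this instance, $g$ is quadratic and $h-\frac m2\|\cdot\|^2$ is real-valued and Lipschitz continuous.
\end{proposition}

\begin{proof}
Take $(\xi,\eta,\tau)$ from Lemma~\ref{lem:segment} and $K=2Q+2$. Choose orthonormal vectors $e,e'$, and put $W=\{e,e'\}^\perp$, $c=\sqrt{1-\Lambda^{-2}}$ and
\[
 X=\{\pm\Lambda^{-1}e'+cv:\ v\in W,\ \|v\|=1\}.
\]
We use $g=g_W$ and, for unit vectors $w\in W$, the regularizers
\[
 h_0=h_{X,\tau},\qquad h_w=\min\{h_0,\ h_{\{w\},\tau+\delta}\}.
\]
They have the stated regularity, and they satisfy (H2) because $\mathcal R_\kappa$ is closed under minima. Since $\|Pu\|=1/\Lambda$ on $X$, \eqref{eq:value} and \eqref{eq:visible} show that $(g,h_0)$ has optimal gain at most $\Phi_q(\omega)$. Since $Pw=0$, \eqref{eq:value} and \eqref{eq:hidden} show that $(g,h_w)$ has optimal gain at least $\omega-\delta$.

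We claim that $h_0$ and $h_w$ give the same answer at $(y,\beta)$, for every $\beta>0$, whenever
\begin{equation}\label{eq:blind}
 \langle y,w\rangle\leq c\|y_W\|.
\end{equation}
Indeed, $\max_{u\in X}\langle y,u\rangle\geq c\|y_W\|$, so some $\overline u\in X$ has $\langle y,\overline u\rangle\geq\langle y,w\rangle$. Both $\overline u$ and $w$ are unit vectors orthogonal to $e$. Therefore
\begin{equation}\label{eq:closer}
 \|\lambda y-s(\xi e+\eta\overline u)\|\leq\|\lambda y-s(\xi e+\eta w)\|\qquad\text{for all }\lambda,s\geq0.
\end{equation}
Taking $\lambda=1$ gives $h_w(y)=h_0(y)$.

Next take $\lambda=1/(1+\beta m)$. Up to a constant,
\[
 \frac m2\|x\|^2+\frac1{2\beta}\|x-y\|^2=\frac1{2\beta\lambda}\|x-\lambda y\|^2.
\]
The proximal problem for $h_w$ is a joint minimization over $x\in\R^n$, $s\in[0,1]$ and $u\in X\cup\{w\}$. For fixed $z=s(\xi e+\eta u)$, the quantity
\[
 \min_x\Bigl\{\frac{\sigma K}2\|x-z\|+\frac1{2\beta\lambda}\|x-\lambda y\|^2\Bigr\}
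\]
is a Huber function of $\|\lambda y-z\|$, and is thus nondecreasing in this distance. By \eqref{eq:closer} and $\delta>0$, each pair $(s,w)$ with $s>0$ is strictly worse than $(s,\overline u)$. The pairs $(0,w)$ and $(0,\overline u)$ define the same function of $x$. Hence the two proximal problems have the same optimal value and the same solution set. These determine the values of the regularizer on that set, and the claim follows.

Fix the random seed and run the algorithm on $(g,h_0)$. Its query points and its output are at most $N+1$ points that do not depend on $w$. Let $w$ be uniform on the unit sphere of $W$. By Lemma~\ref{lem:geometry}$(b)$ with $d=n-2$, all these points satisfy \eqref{eq:blind}, except with probability at most $\frac12(N+1)\Lambda^{3-n}$.

When they all do, induction on the calls shows that the run on $(g,h_w)$ is identical. In addition, $h_w(\widehat x)=h_0(\widehat x)$, so the output has gain at most $\Phi_q(\omega)$. Averaging over the seed and applying Fubini's theorem gives a vector $w$ with the required property.
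\end{proof}

To state the combined result, let $N_n(\varepsilon)$ be the least $N$ for which some algorithm with at most $N$ calls achieves $f(\widehat x)-f^*\leq\varepsilon\Delta$ with probability at least $1/2$ on every instance in $\R^n$. Let $V_n(N,\omega)$ be the supremum of the gains that an algorithm with at most $N$ calls can guarantee, with probability at least $1/2$, on every instance in $\R^n$ with $\G^*\geq\omega$.

\begin{theorem}[Exact complexity and approximation curve]\label{thm:main}
The following assertions hold for every choice of the parameters in {\rm(H)}.
\begin{enumerate}
\item[$(a)$] If $\varepsilon\geq\vartheta(Q)$, then $N_n(\varepsilon)\leq1$ for all $n$.
\item[$(b)$] If $0<\varepsilon<\vartheta(Q)$, then
\[
 \Lambda_\varepsilon:=\frac{(1-\varepsilon)\sqrt{Q-1}}{2\sqrt\varepsilon}>1,
\]
and, for $n\geq9$ and an absolute constant $C$,
\[
 \Lambda_\varepsilon^{\,n-3}-1\leq N_n(\varepsilon)\leq\frac{Cn^{7/2}}{(1-\varepsilon)^3}\,\Lambda_\varepsilon^{\,n}.
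\]
\item[$(c)$] If $B_n$ are positive integers with $B_n^{1/n}\to\Lambda\in[1,+\infty[$, then
\[
 \lim_{n\to\infty}V_n(B_n,\omega)=\Phi_{q_\Lambda}(\omega)\qquad\text{for every }\omega\in[0,1[.
\]
\end{enumerate}
All the guarantees are achieved by the deterministic Algorithm~\ref{alg}.
\end{theorem}

\begin{proof}
$(a)$ This is Theorem~\ref{thm:upper}$(a)$.

$(b)$ The function $\vartheta$ is increasing, and $\vartheta(q)=\varepsilon$ is equivalent to $q-1=4\varepsilon/(1-\varepsilon)^2$. Hence $\Lambda_\varepsilon>1$ and $\vartheta(q_{\Lambda_\varepsilon})=\varepsilon$.

For the lower bound, let $1<\Lambda<\Lambda_\varepsilon$ and $q=q_\Lambda$. Apply Proposition~\ref{prop:lower} with $\omega=\sqrt q/(1+\sqrt q)$ and $0<\delta<\vartheta(q)-\varepsilon$. By \eqref{eq:maxgap}, a successful output has gain at least $\omega-\delta-\varepsilon>\Phi_q(\omega)$. Therefore $N_n(\varepsilon)+1\geq\Lambda^{n-3}$. Now let $\Lambda\uparrow\Lambda_\varepsilon$.

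For the upper bound, put $\varepsilon'=\varepsilon-\varepsilon(1-\varepsilon)/n$. Apply Theorem~\ref{thm:upper}$(c)$ with $\Lambda=\Lambda_{\varepsilon'}$, $t=q^{-1/2}$ and $J=\lceil16n(1-\varepsilon)^{-3}\rceil$. Then
\[
 \G^*-\G(\widehat x)\leq\varepsilon'+\frac{16\varepsilon}{(1-\varepsilon)^2J}\leq\varepsilon.
\]
The bound on the number of calls follows from
\[
 (\Lambda_{\varepsilon'}/\Lambda_\varepsilon)^n\leq(1+1/n)^n(1-1/n)^{-n/2}\leq6.
\]

$(c)$ Apply Proposition~\ref{prop:lower} with $\Lambda'>\Lambda$ and with $\omega+\delta\leq1$ in place of $\omega$. Its probability bound tends to zero, so
\[
 \limsup_nV_n(B_n,\omega)\leq\Phi_{q_{\Lambda'}}(\omega+\delta).
\]
Let $\delta\downarrow0$ and $\Lambda'\downarrow\Lambda$.

If $\Lambda=1$, the reverse inequality is Theorem~\ref{thm:upper}$(b)$. If $\Lambda>1$, apply Theorem~\ref{thm:upper}$(c)$ with $\Lambda'\in\,]1,\Lambda[$, $J=n$, and $t$ maximizing $\ell_{q_{\Lambda'},t}(\omega)$. For large $n$, this uses at most $B_n$ calls. Since also $\G(\widehat x)\geq0$, we obtain $\liminf_nV_n(B_n,\omega)\geq\Phi_{q_{\Lambda'}}(\omega)$. Let $\Lambda'\uparrow\Lambda$.
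\end{proof}

The same curve limits polynomial-time algorithms when $h$ is known explicitly. In the next theorem, the regularizer depends only on the dimension, and the input is the quadratic term.

\begin{theorem}[Matching NP-hardness]\label{thm:np}
Fix the parameters in {\rm(H)}.
\begin{enumerate}
\item[$(a)$] Let $\omega\in\,]0,1[$ and $0<\delta<\omega-\Phi_Q(\omega)$. There are an integer $d$ and regularizers $h^{(M)}$ on $\R^{1+dM}$, $M\geq1$, satisfying {\rm(H2)}, for which the following problem is NP-hard: given $M$ and the rational projector $P$ in \eqref{eq:g}, distinguish for $g_W+h^{(M)}$ between
\[
 \G^*\geq\omega\qquad\text{and}\qquad\G^*\leq\Phi_Q(\omega)+\delta.
\]
A proximal point of $h^{(M)}$ is obtained by locating a largest entry in each of $M$ blocks and minimizing a function of one real variable.
\item[$(b)$] For every $0<\varepsilon<\vartheta(Q)$, it is NP-hard to compute a number in $[f^*,f^*+\varepsilon\Delta]$. This holds for quadratic $g$ and a fixed sequence of regularizers whose proximal points are available in closed form.
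\end{enumerate}
\end{theorem}

\begin{proof}
$(a)$ Choose $q\in\,]1,Q[$ with $\Phi_q(\omega)\leq\Phi_Q(\omega)+\delta$, and define $\zeta\in\,]0,1[$ by $q=1+(Q-1)(1-\zeta^2)$. Take $d$ from Lemma~\ref{lem:brs} and $(\xi,\eta,\tau)$ from Lemma~\ref{lem:segment}. Let $e$ be the first coordinate vector, and identify $e^\perp$ with $(\R^d)^M$. Let $X$ consist of the vectors whose blocks are standard basis vectors multiplied by $M^{-1/2}$. Put $h^{(M)}=h_{X,\tau}$ with $K=+\infty$.

Given $W$ as in Lemma~\ref{lem:brs}, the projector $P$ is rational and computable in polynomial time. In case (Y), some $u\in X$ has $Pu=0$, so $\G^*\geq\omega$ by \eqref{eq:value} and \eqref{eq:hidden}. In case (N), all $u\in X$ and $z\in W$ satisfy
\[
 \langle u,z\rangle\leq M^{-1/2}\sum_i\|z_i\|_\infty\leq\zeta\|z\|.
\]
Thus $\|u_W\|\leq\zeta$ and $1+(Q-1)\|Pu\|^2\geq q$. By \eqref{eq:value} and \eqref{eq:visible}, $\G^*\leq\Phi_q(\omega)$.

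To compute a proximal point at $(y,\beta)$, choose $u\in X$ maximizing $\langle y,u\rangle$, which is done block by block, and set $z=\xi e+\eta u$. Then $sz\in\Prox_{\beta h^{(M)}}(y)$ for every minimizer $s\in[0,1]$ of
\begin{equation}\label{eq:scalar}
 (1+\beta m)\|z\|^2s^2-2\langle y,z\rangle s+\beta\sigma\tau s^\kappa.
\end{equation}

$(b)$ Use the same construction with $q<Q$ satisfying $\vartheta(q)>\varepsilon$ and with $\omega=\sqrt q/(1+\sqrt q)$. By \eqref{eq:maxgap}, the values of $f^*$ in cases (Y) and (N) lie on opposite sides of a fixed interval of length $\vartheta(q)\Delta>\varepsilon\Delta$. A number in $[f^*,f^*+\varepsilon\Delta]$ therefore decides the case. Since $\omega\geq\omega_1$, we have $\tau=0$, and \eqref{eq:scalar} is a quadratic on $[0,1]$.
\end{proof}

By Lemma~\ref{lem:instance}, the hardness also holds for the real-valued regularizers obtained with $K=2Q+2$. We end the section by showing that the starting point in Theorem~\ref{thm:upper}$(a)$ matters.

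\begin{example}[Iterating from the center is suboptimal]\label{ex:center}
Consider the iteration
\[
 x_1=0,\qquad x_{k+1}\in\Prox_{\beta_kh}\bigl(x_k-\theta\beta_k\nabla g(x_k)\bigr),
\]
with $0<\theta\leq1$ and $0<\theta\beta_k\leq1/L$. The choice $\theta=1$ is the usual method, and $\theta=\kappa$ is the method of \cite{BLY}.

In $\R^3$, let $g=g_W$ with $e=e_1$ and $W=\R e_2$. Put $\nu=Q^{1/3}$ and $s_0=(\nu-1)/(Q-1)$, and take an acute angle $\alpha$ with
\[
 \sin\alpha>\frac{1-s_0}\nu=1-\frac{s_0Q}\nu.
\]
Let $h$ equal $\frac m2\|\cdot\|^2$ on $S=[0,s_0e_1]\cup\R_+(\cos\alpha,\sin\alpha,0)$ and $+\infty$ elsewhere. Then (H) holds by Lemma~\ref{lem:radial}.

If $x_k=se_1$ with $s\in[0,s_0]$, then $x_{k+1}$ is a projection of $s'e_1$ onto $S$, where
\[
 0\leq s'=\frac{s+\theta\beta_k(\sigma-\mu s)}{1+\beta_km}
 \leq s+\frac{\theta\beta_k\sigma(1-s)}{1+\theta\beta_km}\leq s+\frac{1-s}Q\leq\frac\nu Q.
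\]
When $s'>s_0$, we have $s'-s_0<s'\sin\alpha$, so the segment is strictly closer than the ray. All iterates therefore stay on the segment, where $\G\leq1-(1-s_0)^2$. The ray contains a point with gain $\cos^2\alpha$. As $\sin\alpha\downarrow(1-s_0)/\nu$, the resulting lower bound on $\inf_k(f(x_k)-f^*)/\Delta$ tends to
\[
 (1-s_0)^2(1-\nu^{-2})=\frac{(Q^{2/3}-1)^3}{(Q-1)^2}>\vartheta(Q).
\]
With $v=Q^{1/6}>1$, the last inequality reads $\bigl(v+1/(v^2+v+1)\bigr)^3>v^3+1$, and it follows from $3v^2>v^2+v+1$. Thus, for every $Q>1$, one step from $a/(1+\sqrt Q)$ has a better worst case than any number of steps from the center.
\end{example}

\section{Applications to $\ell_p$-Regularized Least Squares ($0<p<1$)}\label{sec:04}

Consider
\[
 F(x)=\|Ax-b\|^2+\rho\|x\|_p^p,\qquad\rho>0,\quad0<p<1,
\]
under the following hypothesis:
\begin{enumerate}
\item[(A)] $A$ has full column rank, with extreme singular values $s_1>s_n>0$, and $A^\top b\neq0$.
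\end{enumerate}
An arbitrary design with an added ridge term has full column rank after rows are appended to $A$. Put $g=\|A\cdot-b\|^2$ and $h=\rho\|\cdot\|_p^p$. The penalty is homogeneous of degree $p$, so (H2) holds on the whole space with $\kappa=p$ and $\gamma=0$; see also \cite[Example~8]{BLL}. No confinement ball is needed. The constants are
\[
 \mu=2s_n^2,\quad L=2s_1^2,\quad Q=\frac{s_1^2}{s_n^2},\quad
 a=\frac{A^\top b}{s_n^2},\quad\Delta=\frac{\|A^\top b\|^2}{s_n^2},
\]
and Step~1 of Algorithm~\ref{alg} is a coordinatewise thresholding operation.

\begin{corollary}[Global bounds after one thresholding]\label{cor:lp}
Assume {\rm(A)}.
\begin{enumerate}
\item[$(a)$] If $y=A^\top b/(s_n(s_1+s_n))$, then
$F(y^+)-\min F\leq\dfrac{s_1-s_n}{s_1+s_n}\,\Delta$.
\item[$(b)$] If $y=\dfrac{Q^{(1-p)/(2-p)}-1}{Q-1}\,a$ and $\omega_0=\dfrac Q{Q-1}\bigl(1-Q^{-(1-p)/(2-p)}\bigr)^2$, then
\[
 F(0)-F(y^+)\geq Q^{-p/(2-p)}\bigl(F(0)-\min F-\omega_0\Delta\bigr).
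\]
\end{enumerate}
\end{corollary}

\begin{proof}
Apply \eqref{eq:onestep} with $t=Q^{-1/2}$ and with $t=t_Q$, respectively.
\end{proof}

The origin is a strict local minimizer of $F$ for all data. Part $(b)$ finds a better point whenever the optimal decrease exceeds $\omega_0\Delta$. If one linear system may be solved, the bound in $(a)$ can be refined for each instance.

\begin{proposition}[Thresholding a ridge estimator]\label{prop:ridge}
Assume {\rm(A)}, let $y=(A^\top A+s_1s_nI)^{-1}A^\top b$, and take $y^+\in\Prox_{h/L}\bigl((1+s_n/s_1)y\bigr)$. Then
\[
 F(y^+)-\min F\leq(s_1^2-s_n^2)\|y\|^2
 \leq\min\Bigl\{\frac{s_1-s_n}{s_1+s_n}\,\Delta,\ \frac{s_1^2-s_n^2}{4s_1s_n}\,\|b\|^2\Bigr\}.
\]
\end{proposition}

\begin{proof}
We have $\nabla g(y)=-2s_1s_ny$, so $y^+$ is a proximal-gradient step from $y$. Put $t=s_n/s_1$. For every $x$, proximal optimality and (H1) give
\begin{align*}
 F(y^+)&\leq g(y)-2s_1s_n\langle y,tx-y\rangle+s_1^2\|tx-y\|^2+h(tx),\\
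 F(x)&\geq g(y)-2s_1s_n\langle y,x-y\rangle+s_n^2\|x-y\|^2+h(x).
\end{align*}
On subtraction, the terms in $\|x\|^2$ and $\langle x,y\rangle$ cancel. Since $h(tx)\leq h(x)$, the first inequality follows. The second follows from the singular value bounds $\|y\|\leq\|A^\top b\|/(s_n^2+s_1s_n)$ and $\|y\|\leq\|b\|/(2\sqrt{s_1s_n})$.
\end{proof}

\begin{remark}
The bounds of Proposition~\ref{prop:ridge} do not depend on $\rho$, $p$ or $n$, and they require no sparse signal or noise model. They are most informative for well-conditioned designs. The lower bounds of Section~\ref{sec:03} concern the whole class (H), and we do not claim that the same constants are optimal for this particular separable penalty.
\end{remark}

\section{Conclusions}\label{sec:05}

For a smooth convex function plus a strongly quasar-convex regularizer, the smallest objective gap that can be guaranteed efficiently is $\Delta(\sqrt Q-1)/(\sqrt Q+1)$, and one proximal-gradient step attains it. The optimality is unconditional in the proximal oracle model, and it holds for polynomial-time algorithms unless ${\rm P}={\rm NP}$. A residual error in the absence of a common minimizer is therefore a property of the problem class. Beyond this threshold, a budget of $\Lambda^n$ calls replaces $Q$ by $1+(Q-1)/\Lambda^2$ along the entire approximation curve. The exact polynomial factor in Theorem~\ref{thm:main}$(b)$ is not determined here.

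\section{Declarations}

\subsection{Availability of Supporting Data}

The results are theoretical and use no data.

\end{document}
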